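\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{Limits of Coercivity Criteria for Jointly Convex Generalized Nash Equilibrium Problems with Non-ordered Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Sultana and Valecha proved that a finite-dimensional jointly convex generalized Nash game has an equilibrium under a coercivity criterion, if the preference maps are lower semi-continuous, have open upper sections, and exclude the current strategy from their convex hulls. We study how far the criterion can be weakened for these preferences. We first show that, with at least two players, it forces the feasible set of every player to be compact. We then characterize the closed convex constraint sets on which no coercivity is needed, within two classes: sets defined by finitely many concave analytic inequalities, and sets that contain no line and have lower semi-continuous constraint maps. On such a set, every game has an equilibrium if and only if some non-empty compact convex subset is closed under feasible unilateral deviations. Neither hypothesis on the second class can be dropped. Whether every game on a given set has an equilibrium is NP-complete for rational polyhedra and undecidable for sets given by linear and second-order cone constraints. As an application, we construct one convex set on which the weakest coercivity criterion is not recursively enumerable.
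\end{abstract}

\section{Introduction}
When preferences are neither complete nor transitive, a player is described by the strategies that he strictly prefers to his present one \cite{shafer}. Let $\Lambda=\{1,\dots,N\}$ be the set of players. Player $i$ controls $x_i\in\mathbb R^{n_i}$, and we write $x=(x_{-i},x_i)\in\mathbb R^n$. In a jointly convex generalized Nash equilibrium problem (GNEP), the players share a non-empty closed convex set $\mathcal X\subseteq\mathbb R^n$, and the feasible set of player $i$ at $x\in\mathcal X$ is
\[
K_i(x)=\{z_i\in\mathbb R^{n_i}\,|\,(x_{-i},z_i)\in\mathcal X\}.
\]
If $P_i(x)$ denotes his set of preferred strategies, then $x\in\mathcal X$ is an equilibrium when $P_i(x)\cap K_i(x)=\emptyset$ for each $i$.

For compact $\mathcal X$, existence goes back to Rosen \cite{rosen}. His concavity assumption on the payoffs was relaxed by variational inequality (VI) methods in \cite{facc,ausseldutta,bueno}. Sultana and Valecha \cite[Theorem 3.2]{sv} treated non-ordered preferences that are \emph{admissible} (Definition \ref{admissible}). They allowed $\mathcal X$ to be unbounded under the criterion
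\begin{align*}
(\mathcal C):\quad&\exists\,\rho>0\ \text{such that}\ \forall\,x\in\mathcal X\setminus\bar B(0,\rho),\ \exists\,z\in\mathcal X\\
&\text{with}\ \|z\|<\|x\|\ \text{and}\ z_i\in P_i(x)\ \forall\,i\in\Lambda.
\end{align*}
Other coercivity criteria for generalized games appear in \cite{tian,ausselsultana,chs,svqvi}, and Calder\'on and Cotrina \cite[Section 5]{calderon} give three for the jointly convex case. All of these are sufficient conditions.

In the opposite direction, Klee \cite{klee} showed that a convex subset of $\mathbb R^n$ has the fixed point property only if it is compact. The analogous statement for games is false. If two players share the cone $\{(u,v)\,|\,u\le 2v,\ v\le 2u\}$, then neither can move at the origin, so every game has an equilibrium. Thus a shared constraint can take the place of coercivity. To our knowledge, the sets for which this happens have not been described.

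In this work, we say that $\mathcal X$ has the \emph{equilibrium property} if every admissible game on $\mathcal X$ has an equilibrium. We prove the following results.
\begin{itemize}
\item[(i)] For $N\ge2$, an admissible game satisfies $(\mathcal C)$ only if every $K_i(x)$ is compact (Proposition \ref{hidden}).
\item[(ii)] Suppose that $\mathcal X$ is defined by finitely many concave analytic inequalities, or that it contains no line and the maps $K_i$ are lower semi-continuous. Then $\mathcal X$ has the equilibrium property if and only if it contains a non-empty compact convex set that no feasible unilateral deviation can leave (Theorem \ref{main}). In the second case, neither hypothesis can be omitted (Proposition \ref{mobius} and Theorem \ref{undecidable}).
\item[(iii)] For rational data, the equilibrium property is NP-complete for linear constraints, decidable for concave polynomial constraints, and undecidable for linear and second-order cone constraints (Corollary \ref{complexity} and Theorem \ref{undecidable}).
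\item[(iv)] On one fixed convex set of the last kind, there is a computable family of admissible games for which no algorithm can list the members whose preferences at infinity force an equilibrium (Theorem \ref{fixedset}). Every algorithmically verifiable replacement for $(\mathcal C)$ therefore misses infinitely many of these members.
\end{itemize}
The negative half of (ii) rests on a selection theorem of Uspenskij \cite{uspenskij}. Deriving undecidability from the problem of extending a continuous map is a known idea; Franek and Kr\v c\'al \cite{franek} used it for robust solvability of equations. Here the problem has to be encoded in a single convex set. We do this through the failure of lower semi-continuity of the maps $K_i$, which is illustrated in \cite[Example 3.6]{calderon}.

\section{Preliminaries}
We write $co$ for the convex hull and $ri$ for the relative interior, and abbreviate lower and upper semi-continuous as l.s.c. and u.s.c. The recession cone of $\mathcal X$ is
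\[
R=\{r\in\mathbb R^n\,|\,\mathcal X+r\subseteq\mathcal X\}.
\]
For $d\in\mathbb R^n$, the vector $d^{(i)}$ agrees with $d$ in block $i$ and is zero elsewhere.

\begin{definition}\label{admissible}
A game on $\mathcal X$ is admissible if each $P_i:\mathcal X\rightrightarrows\mathbb R^{n_i}$ is l.s.c., has open values, and satisfies $x_i\notin co(P_i(x))$ for all $x\in\mathcal X$.
\end{definition}

This is hypothesis (a) of \cite[Theorem 3.2]{sv}. Openness is understood in $\mathbb R^{n_i}$, as in the proof of \cite[Proposition 2.2]{sv}. As in \cite{bueno,calderon}, players may rank all of $\mathbb R^{n_i}$. For instance, any continuous $\omega:\mathbb R^n\to\mathbb R^n$ gives the admissible preferences
\begin{equation}\label{half}
P_i(x)=\{z_i\,|\,\langle\omega_i(x),z_i-x_i\rangle>0\}.
\end{equation}
These include the preferences induced by continuous payoffs that are linear in the player's own variable.

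For an admissible game, let $T_i(x)$ be the convex hull of the unit vectors $x_i^*$ that satisfy $\langle x_i^*,z_i-x_i\rangle\le0$ for all $z_i\in P_i(x)$. The map $T=\prod_iT_i$ is the operator of \cite{sv}.

\begin{proposition}\label{operator}
Each $T_i$ is u.s.c. with non-empty compact convex values. Moreover, $\langle x_i^*,z_i-x_i\rangle<0$ whenever $x_i^*\in T_i(x)$ and $z_i\in P_i(x)$.
\end{proposition}
\begin{proof}
The first assertion is \cite[Lemma 3.1]{sv}. The strict inequality holds for the unit vectors above because $P_i(x)$ is open, and it passes to their convex combinations.
\end{proof}

Let $C\subseteq\mathbb R^n$ be non-empty, compact and convex, and let $F:C\rightrightarrows\mathbb R^n$ be u.s.c. with non-empty compact convex values. By \cite[Theorem 9.9]{aubin}, the problem $VI(F,C)$ has a solution. That is, there are $x\in C$ and $x^*\in F(x)$ with $\langle x^*,z-x\rangle\ge0$ for all $z\in C$.

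We need two more known results. The first holds for all paracompact domains with property C, which include the finite-dimensional metrizable spaces.

\begin{proposition}[Uspenskij \cite{uspenskij}]\label{selection}
Let $Z\subseteq\mathbb R^n$ and let $W$ be a topological space. If $\Omega:Z\rightrightarrows W$ has open graph and non-empty contractible values, then $\Omega$ has a continuous selection.
\end{proposition}

Let $Y$ be a simplicial complex on the vertices $1,\dots,p$. We realize it as
\[
|Y|=\Big\{c\in\mathbb R^p_+\,\Big|\,\sum_ic_i=1,\ \{i\,|\,c_i>0\}\in Y\Big\}.
\]
A \emph{loop} is a cyclic sequence $w=(w_1,\dots,w_\kappa)$, $\kappa\ge4$, of vertices with $\{w_k,w_{k+1}\}\in Y$ for each $k$; repetitions are allowed. The loop is \emph{essential} if the closed path that it traces is not null-homotopic in $|Y|$.

\begin{proposition}[Novikov \cite{novikov}, Boone \cite{boone}]\label{word}
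There is a finite simplicial complex $Y$ whose set of essential loops is not recursively enumerable.
\end{proposition}

Indeed, take a finite complex whose fundamental group has unsolvable word problem. The trivial words of a finitely presented group can be enumerated, so here the non-trivial ones cannot. We fix this $Y$ throughout.

\section{Jointly Convex GNEP on Unbounded Constraint Sets}
\subsection{Constraint Sets Allowed by the Coercivity Criterion}
We begin by showing that $(\mathcal C)$ restricts the constraint set as well as the preferences.

\begin{proposition}\label{hidden}
Suppose that an admissible game on $\mathcal X$ satisfies $(\mathcal C)$. Then every non-zero $r\in R$ has $r_i\neq0$ for all $i\in\Lambda$. In particular, if $N\ge2$, then $K_j(x)$ is compact for all $j\in\Lambda$ and $x\in\mathcal X$.
\end{proposition}
\begin{proof}
Suppose that $0\ne r\in R$ and $r_i=0$. Choose $\sigma>\rho$ such that $C=\mathcal X\cap\bar B(0,\sigma)$ is non-empty. For $\varepsilon>0$, solve the VI on $C$ with operator $(\{0\}\times T_i)-\varepsilon r$. This gives $x^\varepsilon\in C$ and $\xi^\varepsilon\in T_i(x^\varepsilon)$ with
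\[
\langle\xi^\varepsilon,z_i-x_i^\varepsilon\rangle\ge\varepsilon\langle r,z-x^\varepsilon\rangle\quad\text{for all}\ z\in C.
\]
If $\|x^\varepsilon\|<\sigma$, then $z=x^\varepsilon+\theta r$ violates this inequality for small $\theta>0$. Hence $\|x^\varepsilon\|=\sigma$.

Let $\varepsilon\to0$ along a suitable sequence. We obtain $x\in C$ with $\|x\|=\sigma$, and $\xi\in T_i(x)$, such that $\langle\xi,z_i-x_i\rangle\ge0$ for all $z\in C$. But $(\mathcal C)$ provides $z\in C$ with $z_i\in P_i(x)$, which contradicts Proposition \ref{operator}.

Finally, an unbounded $K_j(x)$ yields a non-zero $r\in R$ with $r_i=0$ for all $i\ne j$.
\end{proof}

\begin{remark}
For $N\ge2$, the only product sets on which $(\mathcal C)$ can hold are the compact ones. The criterion $(\mathcal C_x)$ of \cite[Theorem 3.4]{sv} is $(\mathcal C)$ for the product of the feasible sets at $x$. Under the hypotheses of that theorem, these feasible sets are therefore compact whenever $N\ge2$.
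\end{remark}

\subsection{Traps and the Equilibrium Property}
We now ask when $(\mathcal C)$ can be removed altogether.

\begin{definition}
A non-empty closed convex set $C\subseteq\mathcal X$ is a trap if $(x_{-i},z_i)\in C$ for all $x\in C$, $i\in\Lambda$ and $z_i\in K_i(x)$.
\end{definition}

For $x\in\mathcal X$, put $M(x)=\prod_i(K_i(x)-x_i)$, and let $L(x)$ be its linear span. Thus $d\in M(x)$ means that $x+d^{(i)}\in\mathcal X$ for each $i$. Averaging these points gives
\begin{equation}\label{average}
x+\tfrac1NM(x)\subseteq\mathcal X.
\end{equation}
Note also that $d\in L(x)$ implies $d^{(i)}\in L(x)$. We call $x$ \emph{reversible} if $0\in ri\,M(x)$. Equivalently, for all $d\in M(x)$ and $i\in\Lambda$ there is $\delta>0$ with $x-\delta d^{(i)}\in\mathcal X$.

\begin{lemma}\label{trap}
For any non-empty closed convex set $\mathcal X$:
\begin{itemize}
\item[(a)] if $\mathcal X$ contains a compact trap, then it has the equilibrium property;
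\item[(b)] $\mathcal X$ contains a compact trap if and only if $R\cap L(x)=\{0\}$ for some reversible $x$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $C$ be a compact trap, and let $x$ solve $VI(T,C)$ with $x^*\in T(x)$. For $z_i\in K_i(x)$ we have $(x_{-i},z_i)\in C$, so $\langle x_i^*,z_i-x_i\rangle\ge0$. By Proposition \ref{operator}, $z_i\notin P_i(x)$.

(b) For reversible $x$, the set $C(x)=\mathcal X\cap(x+L(x))$ has recession cone $R\cap L(x)$. By (\ref{average}), it is a neighbourhood of $x$ in $x+L(x)$. We claim that it is a trap. Let $y\in C(x)$ and $z=(y_{-i},z_i)\in\mathcal X$. For small $\varepsilon>0$ we have $x'=x-\varepsilon(y-x)\in\mathcal X$, and so
\[
x+\frac{\varepsilon}{1+\varepsilon}(z-y)=\frac{x'+\varepsilon z}{1+\varepsilon}\in\mathcal X.
\]
Since $z-y$ vanishes outside block $i$, this gives $z-y\in L(x)$ and $z\in C(x)$. The claim follows, and $C(x)$ is compact if $R\cap L(x)=\{0\}$.

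Conversely, let $C$ be a compact trap and $x\in ri\,C$. Every feasible deviation from $x$ lies in $C$, so $x$ is reversible. Suppose that $0\ne r\in R\cap L(x)$, and let $y=x+\theta r$ with $\theta\ge0$ maximal subject to $y\in C$. As $C(x)+\theta r\subseteq C(x)$, the set $C(x)$ is also a neighbourhood of $y$ in $x+L(x)$. For small $\varepsilon>0$, the points $y+\varepsilon r^{(i)}$ therefore lie in $\mathcal X$, and hence in the trap $C$. So does their average $y+\varepsilon r/N$, which contradicts the choice of $\theta$.
\end{proof}

The first assertion of the next lemma is familiar in parametric optimization \cite{bank}. We include its short proof.

\begin{lemma}\label{analytic}
Let $\mathcal X=\{x\,|\,g_j(x)\ge0,\ j=1,\dots,m\}$, where each $g_j:\mathbb R^n\to\mathbb R$ is concave and real analytic. Then each $K_i$ is l.s.c. on $\mathcal X$, and only finitely many subspaces occur as $L(x)$ with $x$ reversible.
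\end{lemma}
\begin{proof}
Let $V_j$ be the space of directions $d$ such that $g_j$ is constant on every line parallel to $d$. Suppose that $g_j$ vanishes at an inner point of a segment in $\mathcal X$ with direction $d$. Then it vanishes on the segment by concavity, and on the whole line by analyticity. Hence $d\in V_j$ by \cite[Theorem 8.6]{rockafellar}.

Let $x^k\to x$ in $\mathcal X$, let $x+d\in\mathcal X$ with $d=d^{(i)}$, and let $0<\theta<1$. For each $j$, either $g_j(x+\theta d)>0$ or $d\in V_j$. In both cases $g_j(x^k+\theta d)\ge0$ for large $k$. Thus $x_i^k+\theta d_i\in K_i(x^k)$ for large $k$. Since $\theta$ may be arbitrarily close to $1$, the map $K_i$ is l.s.c.

If $x$ is reversible, the first paragraph shows that
\[
L(x)=\{d\,|\,d^{(i)}\in V_j\ \text{for all}\ i\ \text{and all}\ j\ \text{with}\ g_j(x)=0\}.
\]
This subspace depends only on the set of active constraints.
\end{proof}

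We can now prove the converse of Lemma \ref{trap}(a).

\begin{theorem}\label{main}
Let $\mathcal X\subseteq\mathbb R^n$ be non-empty, closed and convex. Assume that one of the following holds:
\begin{itemize}
\item[(a)] $\mathcal X$ contains no line, and each $K_i$ is l.s.c. on $\mathcal X$;
\item[(b)] $\mathcal X$ is defined by finitely many inequalities $g_j\ge0$, with each $g_j:\mathbb R^n\to\mathbb R$ concave and real analytic.
\end{itemize}
Then $\mathcal X$ has the equilibrium property if and only if it contains a compact trap. If there is no compact trap, then some game of the form (\ref{half}) has no equilibrium.
\end{theorem}
\begin{proof}
Suppose that there is no compact trap. By Lemma \ref{trap}(b), we have $R\cap L(x)\ne\{0\}$ for every reversible $x$. Let
\[
R^*=\{\nu\,|\,\langle\nu,r\rangle\ge0\ \text{for all}\ r\in R\}.
\]

\emph{Step 1. There is $\ell\in\mathbb R^n$ such that, for every reversible $x$, some $r\in R\cap L(x)$ has $\langle\ell,r\rangle>0$.}
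Any $\ell_0\in ri\,R^*$ is positive on $R\setminus(-R)$. In case (a) we have $R\cap(-R)=\{0\}$, so $\ell=\ell_0$ works. In case (b), choose a non-zero $r^k\in R$ in each of the finitely many subspaces given by Lemma \ref{analytic}. Perturb $\ell_0$ to a vector $\ell$ that is non-zero on every $r^k$ and remains positive on those $r^k\notin-R$. If $\langle\ell,r^k\rangle<0$, then $-r^k\in R$, and we use $-r^k$ instead.

Put $W=\ell+R^*$, and define
\[
\Omega(x)=\{\omega\in W\,|\,\langle\omega,d\rangle>0\ \text{for some}\ d\in M(x)\}.
\]
The map $M$ is l.s.c. in both cases, so $\Omega$ has open graph in $\mathcal X\times W$.

\emph{Step 2. Every $\Omega(x)$ is non-empty and contractible.}
If $x$ is reversible, a small positive multiple of the vector $r$ from Step 1 lies in $M(x)$. Hence $\Omega(x)=W$, which is convex.

Otherwise there is $e\in M(x)$ such that $x-\delta e\notin\mathcal X$ for all $\delta>0$. Let $\Pi$ be the metric projection onto $\mathcal X$, and set
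\[
\nu_\delta=\Pi(x-\delta e)-(x-\delta e).
\]
This vector is non-zero and depends continuously on $\delta>0$. The projection inequality gives
\begin{equation}\label{separate}
\langle\nu_\delta,y-x+\delta e\rangle\ge\|\nu_\delta\|^2>0\quad\text{for all}\ y\in\mathcal X.
\end{equation}
It follows that $\nu_\delta\in R^*$ and $\langle\nu_\delta,e\rangle>0$. So the convex set
\[
W_e=\{\omega\in W\,|\,\langle\omega,e\rangle>0\}\subseteq\Omega(x)
\]
contains $\ell+\lambda\nu_1$ for large $\lambda$, and is non-empty.

For $\omega\in\Omega(x)$, define the positive continuous functions
\begin{gather*}
\mu(\omega)=\frac1N\max\{\langle\omega,d\rangle\,|\,d\in M(x),\ \|d\|\le1\},\\
\delta(\omega)=\frac{\mu(\omega)}{1+|\langle\omega,e\rangle|},\qquad
\lambda(\omega)=\frac{1+|\langle\omega,e\rangle|}{\langle\nu_{\delta(\omega)},e\rangle}.
\end{gather*}
Let $d$ attain the maximum, and put $d'=d/N+\delta(\omega)e$. Since $M(x)$ is convex, $d'$ is a positive multiple of an element of $M(x)$. We have $\langle\omega,d'\rangle>0$ by the choice of $\delta(\omega)$. We also have $\langle\nu_{\delta(\omega)},d'\rangle>0$ by (\ref{average}) and (\ref{separate}). Therefore the homotopy
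\[
(\omega,\theta)\mapsto\omega+\theta\lambda(\omega)\nu_{\delta(\omega)},\qquad 0\le\theta\le1,
\]
stays in $\Omega(x)$. It starts at the identity and ends in the convex set $W_e$. Hence $\Omega(x)$ is contractible.

\emph{Step 3. Construction of the game.}
By Proposition \ref{selection}, $\Omega$ has a continuous selection $\omega$. We extend it to $\mathbb R^n$ by composing with the metric projection onto $\mathcal X$. At every $x\in\mathcal X$ there is $d\in M(x)$ with $\sum_i\langle\omega_i(x),d_i\rangle>0$. For the preferences (\ref{half}), some player then has $x_i+d_i\in P_i(x)\cap K_i(x)$. Thus this game has no equilibrium.

The other implication is Lemma \ref{trap}(a).
\end{proof}

\begin{remark}
The problem $VI(T,\mathcal X)$ used in \cite{sv} is solvable for all admissible games only if $\mathcal X$ is compact. Indeed, take $\omega\equiv r$ in (\ref{half}), where $0\ne r\in R$. Then $\langle x^*,r\rangle=-\sum_i\|r_i\|<0$ for all $x^*\in T(x)$, so the test point $x+r$ excludes every $x$.
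\end{remark}

Lines cannot be permitted in Theorem \ref{main}(a). The obstruction in the next example is a M\"obius band.

\begin{proposition}\label{mobius}
There is a closed convex set $\mathcal X\subseteq\mathbb R^4\times\mathbb R^4$ for two players that has l.s.c. maps $K_i$, contains no compact trap, and has the equilibrium property.
\end{proposition}
\begin{proof}
Player 1 controls $(s,u)$ and player 2 controls $(s',v)$, where $s,s',u,v\in\mathbb R^2$. Define $\mathcal X$ by
\[
s=s',\qquad (u-v)(u-v)^{\top}\preceq S(s):=\frac12\begin{pmatrix}1+s_1&s_2\\ s_2&1-s_1\end{pmatrix},
\]
where $\preceq$ is the positive semi-definite order. This set is closed and convex. The second constraint says that $S(s)\succeq0$ and $u-v\in S(s)^{1/2}\bar B(0,1)$, so both maps $K_i$ are l.s.c. Choose $e\neq0$ in this ellipse. The alternating moves $u:=v+e$ and $v:=u$ are feasible and tend to infinity. Hence there is no compact trap.

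Suppose that an admissible game has no equilibrium. Put $e_\theta=(\cos\theta,\sin\theta)$. For $(\theta,t)\in\mathbb R\times[-1,1]$, let $x(\theta,t)$ be the profile with $s=s'=e_{2\theta}$ and $u=-v=te_\theta/2$. Here $S(s)=e_\theta e_\theta^{\top}$, so each player can move only along $\pm(0,e_\theta)$.

Let $U_i^\pm$ be the set of $(\theta,t)$ such that $\pm\langle x_i^*,(0,e_\theta)\rangle<0$ for all $x_i^*\in T_i(x(\theta,t))$. By Proposition \ref{operator}, the sets $U_i^+$ and $U_i^-$ are open and disjoint, and $(\theta,t)\in U_i^\pm$ whenever player $i$ prefers a move in the direction $\pm(0,e_\theta)$. The isometry $(\theta,t)\mapsto(\theta+\pi,-t)$ leaves $x(\theta,t)$ unchanged and exchanges the two sets.

Let $\phi_i$ be the distance to the complement of $U_i^+$ minus the distance to the complement of $U_i^-$. Since there is no equilibrium, the continuous map $\phi=(\phi_1,\phi_2)$ never vanishes. It satisfies $\phi(\theta+\pi,-t)=-\phi(\theta,t)$. At $t=1$, player 1 can move only in the negative direction and player 2 only in the positive one. So $\phi_1<0$ or $\phi_2>0$ there.

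Let $\alpha(\theta,t)$ be a continuous angle of $\phi(\theta,t)$, measured from the vector $(1,-1)$. We have just shown that $\alpha(\theta,1)\notin2\pi\mathbb Z$ for all $\theta$. On the other hand, $\alpha(\theta+\pi,-t)-\alpha(\theta,t)$ is a constant odd multiple of $\pi$. Applying this twice gives $|\alpha(2\pi,1)-\alpha(0,1)|\ge2\pi$, which contradicts the intermediate value theorem.
\end{proof}

\section{Jointly Convex GNEP with Second-order Cone Constraints}\label{soc}
In this section we show that, without lower semi-continuity of the $K_i$, the equilibrium property has no algorithmically decidable characterization. We use a variant of the cone from the introduction.

\begin{lemma}\label{cone}
For $h\ge0$, let $E(h)=\{(u,v)\,|\,0\le u\le2v,\ v\le2u+h\}$. If $(u,v)\in E(h)$ and neither coordinate can be increased alone within $E(h)$, then $u=v=h=0$. If $u=v=h=0$, then neither coordinate can be changed alone.
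\end{lemma}
\begin{proof}
The first hypothesis gives $u=2v$ and $v=2u+h$. Hence $3v+h=0$, with $v,h\ge0$. The second assertion is immediate.
\end{proof}

Let $Q$ be either $\mathbb R^2$ or a convex polygon. Suppose that we are given pairs $(f_j,\tau_j)$, $j=1,\dots,m$, with $m\ge1$. Each $f_j$ is an affine function that is non-negative on $Q$, and $\emptyset\ne\tau_j\subseteq\{1,\dots,p\}$. Put $A_j=\{a\in Q\,|\,f_j(a)=0\}$.

\begin{definition}
A labelling is a continuous map $c:Q\to\mathbb R^p_+\setminus\{0\}$ such that, for every $j$ and every $a\in A_j$, some $i\in\tau_j$ has $c_i(a)=0$.
\end{definition}

We attach a constraint set to these data. The variables are $s=(a,t,q)\in\mathbb R^2\times\mathbb R^m\times\mathbb R$, a second vector $s'\in\mathbb R^{m+3}$, a vector $y\in\mathbb R^p$, and $u,v\in\mathbb R$. \emph{Every scalar coordinate belongs to a different player}, and player $i\le p$ controls $y_i$. Write
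\[
\bar t=\sum_jt_j,\qquad b_i=\sum_{j:\,i\in\tau_j}t_j,\qquad\beta=1-\frac{\bar t^{\,2}}{q},
\]
with $\beta=1$ when $q=0$. Further, write
\begin{align*}
h_0&=q+\sum_{i=1}^p(y_i+b_i),\\
h_j&=f_j(a)+(\bar t-t_j)+\beta+\sum_{i=1}^p(\beta-y_i)\qquad(j=1,\dots,m),
\end{align*}
and $h=\min\{h_0,\dots,h_m\}$. Define $\mathcal X$ by
\begin{gather}
a\in Q,\qquad t\ge0,\qquad\bar t^{\,2}\le q\le1,\qquad -b_i\le y_i\le\beta\quad(i=1,\dots,p),\label{first}\\
\|s-s'\|_\infty\le u,\qquad(u,v)\in E(h).\label{second}
\end{gather}

Every constraint involving $\beta$ has the form $\lambda\le\beta$ with $\lambda$ affine. Given $\bar t^{\,2}\le q$, it is equivalent to the rotated second-order cone constraint $\bar t^{\,2}\le q(1-\lambda)$, $1-\lambda\ge0$. Thus $\mathcal X$ is closed and convex, and is given by linear and second-order cone constraints. It has non-empty interior: take $a$ interior to $Q$, small $t_j>0$, $q=1/2$, $y_i=1/4$, $s'=s$ and $u=v=1$. If $Q$ is a polygon, then $\mathcal X$ contains no line.

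Under (\ref{first}), every displayed summand of every $h_j$ is non-negative. Consequently, the points of $\mathcal X$ with $u=v=h=0$, which we call \emph{critical}, all have $s'=s$ and $y=0$. They are exactly the following:
\begin{itemize}
\item $x^0(a)$, where $a\in Q$, $t=0$ and $q=0$;
\item $x^j(a,\varepsilon)$, where $j\ge1$, $a\in A_j$, $t_j=\bar t=\varepsilon\in(0,1]$ and $q=\varepsilon^2$.
\end{itemize}
At a critical point only the players $i\le p$ can move, and
\begin{equation}\label{slices}
K_i(x^0(a))=[0,1],\qquad
K_i(x^j(a,\varepsilon))=\begin{cases}[-\varepsilon,0],&i\in\tau_j,\\ \{0\},&i\notin\tau_j.\end{cases}
\end{equation}
The feasible direction is thus reversed in the limit $x^j(a,\varepsilon)\to x^0(a)$ as $\varepsilon\to0$. This is what the next lemma exploits.

\begin{lemma}\label{encode}
For the set $\mathcal X$ defined by (\ref{first}) and (\ref{second}), the following hold.
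\begin{itemize}
\item[(a)] If an admissible game has no equilibrium, then there is a labelling $c$ such that $c_i(a)>0$ only if $P_i(x^0(a))$ contains a positive number.
\item[(b)] Let $c$ be a labelling. For $i\le p$, let $\omega_i$ be continuous, independent of $y$, and equal to $c_i(a)-q$ at critical points. Give player $i\le p$ the payoff $\omega_iy_i$, the owners of $u$ and $v$ the payoffs $u$ and $v$, and all other players the payoff $0$. This game has no equilibrium.
\item[(c)] $\mathcal X$ contains no compact trap.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The sets
\[
U_i=\{a\in Q\,|\,P_i(x^0(a))\cap(0,\infty)\ne\emptyset\},\qquad i\le p,
\]
are open in $Q$ because $P_i$ is l.s.c. They cover $Q$ by (\ref{slices}), since no $x^0(a)$ is an equilibrium.

Suppose that some $a\in A_j$ lies in $U_i$ for all $i\in\tau_j$. For small $\varepsilon>0$, lower semi-continuity shows that $P_i(x^j(a,\varepsilon))$ contains a positive number for each $i\in\tau_j$. Its convex hull does not contain $0$, so it misses $[-\varepsilon,0]$. By (\ref{slices}), the point $x^j(a,\varepsilon)$ is then an equilibrium, which is a contradiction. Hence a partition of unity subordinate to the $U_i$ is the required labelling.

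(b) Increasing $u$ only relaxes the first constraint in (\ref{second}). So every equilibrium is critical, by Lemma \ref{cone}. At $x^0(a)$, some $c_i(a)$ is positive, and player $i$ gains by choosing $y_i=1$. At $x^j(a,\varepsilon)$, some $i\in\tau_j$ has $c_i(a)=0$. Then $\omega_i=-\varepsilon^2$, and player $i$ gains by choosing $y_i=-\varepsilon$.

(c) Suppose that $C$ is a compact trap. Every maximizer of $u+v$ over $C$ is critical, by Lemma \ref{cone}. So the maximum is $0$, every point of $C$ is a maximizer, and $y=0$ on $C$. But by (\ref{slices}), some $y_i$ can be changed at any critical point.
\end{proof}

From now on, the list of pairs contains $(0,\tau)$ for each non-empty set of vertices $\tau\notin Y$. These pairs say exactly that the support of $c(a)$ belongs to $Y$. In other words, $c/\sum_ic_i$ maps $Q$ into $|Y|$.

\begin{theorem}\label{undecidable}
From any loop $w$ in $Y$ one can compute a set $\mathcal X_w$, given by rational linear and second-order cone constraints and with one real variable for each player, such that:
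\begin{itemize}
\item[(a)] $\mathcal X_w$ is closed and convex, has non-empty interior, and contains neither a line nor a compact trap;
\item[(b)] if $w$ is essential, then every admissible game on $\mathcal X_w$ has an equilibrium;
\item[(c)] if $w$ is not essential, then some game on $\mathcal X_w$ with continuous payoffs, linear in each player's own variable, has no equilibrium.
\end{itemize}
In particular, the equilibrium property is undecidable for such sets.
\end{theorem}
\begin{proof}
Let $Q$ be the polygon with vertices $(k,k^2)$, $k=1,\dots,\kappa$. Let $I_k$ be its side from vertex $k$ to vertex $k+1$, with indices taken cyclically. Choose a rational affine function that is non-negative on $Q$ and vanishes in $Q$ exactly on $I_k$. Add to the list the pairs formed by this function and $\{i\}$, for each $i\notin\{w_k,w_{k+1}\}$. Let $\mathcal X_w$ be the resulting set. Assertion (a) was established above.

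After normalization, the labellings are now exactly the continuous maps $c:Q\to|Y|$ that send each $I_k$ into the simplex spanned by $w_k$ and $w_{k+1}$. Let $\gamma:\partial Q\to|Y|$ be affine on each side and send vertex $k$ to $w_k$.

If a labelling exists, its restriction to $\partial Q$ is linearly homotopic to $\gamma$ within $|Y|$, so $w$ is not essential. Together with Lemma \ref{encode}(a), this proves (b).

If $w$ is not essential, then $\gamma$ extends to a continuous map $c:Q\to|Y|$, which is a labelling. Extend $c$ continuously to $\mathbb R^2$, and take $\omega_i=c_i(a)-q$ in Lemma \ref{encode}(b). This proves (c). The last assertion follows from Proposition \ref{word}.
\end{proof}

\begin{remark}
For essential $w$, the set $\mathcal X_w$ shows that lower semi-continuity cannot be dropped from Theorem \ref{main}(a). By (c), the undecidability also holds for Rosen's class of games with continuous payoffs that are concave in each player's own variable.
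\end{remark}

\section{Applications}
We first apply Theorem \ref{main} to explicitly given constraints.

\begin{corollary}\label{complexity}
The equilibrium property is decidable for non-empty sets defined by finitely many inequalities $g_j\ge0$, where the $g_j$ are concave polynomials with rational coefficients. For non-empty rational polyhedra it is NP-complete, even with two players.
\end{corollary}
\begin{proof}
By Theorem \ref{main} and Lemma \ref{trap}(b), the property holds if and only if $R\cap L(x)=\{0\}$ for some reversible $x$. This is a first-order sentence over the real field, so it is decidable \cite{tarski}.

For a polyhedron, the set $J$ of constraints active at $x$ is a certificate. The cone $D_i$ generated by $K_i(x)-x_i$ is defined by the homogeneous parts of the constraints in $J$, restricted to block $i$. Linear programming checks in polynomial time that $J$ is the active set of some point, that each $D_i$ is a subspace, and that $R\cap\prod_iD_i=\{0\}$. Hence the problem is in NP.

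For hardness, take a formula in $m$ Boolean variables with three literals in each clause. Player 1 controls $(s,u)$ and player 2 controls $(s',v)$, where $s,s',u,v\in\mathbb R^m$. Impose $s=s'\in[0,1]^m$. For each clause, require that its literals, written as $s_k$ or $1-s_k$, sum to at least $1$. Finally, require
\[
(u_k,v_k)\in E(\min\{s_k,1-s_k\})\qquad(k=1,\dots,m).
\]
This polyhedron contains the point with $s_k=s'_k=1/2$ for all $k$ and $u=v=0$.

A satisfying assignment $s$, together with $u=v=0$, gives a trap consisting of one point. Conversely, consider the game with payoffs $\sum_ku_k$ and $\sum_kv_k$. By Lemma \ref{cone}, any equilibrium of it has $s\in\{0,1\}^m$, which satisfies the formula. So the equilibrium property holds if and only if the formula is satisfiable.
\end{proof}

We now return to $(\mathcal C)$, which depends only on the preferences outside an arbitrarily large ball. We take this feature as the definition of a coercivity criterion.

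\begin{definition}
Two admissible games on $\mathcal X$ agree at infinity if their preference maps coincide outside a bounded subset of $\mathcal X$. A coercivity criterion is a class of admissible games that is closed under agreement at infinity and whose members all have equilibria. An admissible game is robustly solvable if every admissible game that agrees with it at infinity has an equilibrium.
\end{definition}

The robustly solvable games form a coercivity criterion that contains every other one. It is therefore the weakest possible replacement for $(\mathcal C)$. The next theorem shows that it cannot be recognized, even when the constraint set and the number of players are fixed.

\begin{theorem}\label{fixedset}
There is a closed convex set $\mathcal X$ with non-empty interior, given by rational linear and second-order cone constraints, with the following property. From any loop $w$ in $Y$ one can compute a game $\Gamma_w$ on $\mathcal X$ that is robustly solvable if and only if $w$ is essential. Its payoffs are continuous, piecewise quadratic with rational data, and linear in each player's own variable.
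\end{theorem}
\begin{proof}
Use the construction of Section \ref{soc} with $Q=\mathbb R^2$ and only the pairs $(0,\tau)$, $\tau\notin Y$. The resulting set $\mathcal X$ does not depend on $w$.

Choose $\kappa$ rational points in cyclic order on the boundary of the square $[-1,1]^2$, including its corners. Let $c^w:\mathbb R^2\to\mathbb R^p_+$ send point $k$ to the vertex $w_k$ of $|Y|$, and let it be linear on each sector between consecutive points. On the boundary of the square, $c^w$ traces the loop $w$. Let $\Gamma_w$ have payoffs of the form described in Lemma \ref{encode}(b), with
\[
\omega_i=c_i^w(a)-q.
\]

Suppose that an admissible game agrees with $\Gamma_w$ at infinity and has no equilibrium. Lemma \ref{encode}(a) gives a continuous map $c:\mathbb R^2\to|Y|$ such that, for large $\|a\|_\infty$, the inequality $c_i(a)>0$ implies $c_i^w(a)>0$. On the boundary of a large square, $c(a)$ therefore lies in the smallest simplex of $|Y|$ containing $c^w(a/\|a\|_\infty)$. These two maps are linearly homotopic within $|Y|$, and the first extends over the square. Hence $w$ is not essential.

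Conversely, suppose that $w$ is not essential. Then there is a labelling $c$ that equals $c^w$ for $\|a\|_\infty\ge1$ and maps $[-1,1]^2$ into $|Y|$. Put $\chi=\max\{0,1-|u|\}$, and replace $\omega_i$ by
\[
\chi\,c_i(a)+(1-\chi)\,c_i^w(a)-q.
\]
By Lemma \ref{encode}(b), the new game has no equilibrium. Its preferences differ from those of $\Gamma_w$ only where $\|a\|_\infty\le1$ and $u\le1$. By (\ref{first}) and (\ref{second}), this part of $\mathcal X$ is bounded. Hence $\Gamma_w$ is not robustly solvable.
\end{proof}

\begin{corollary}
Let $\mathfrak C$ be a coercivity criterion such that $\{w\,|\,\Gamma_w\in\mathfrak C\}$ is recursively enumerable. Then there are infinitely many loops $w$ for which $\Gamma_w$ is robustly solvable and does not belong to $\mathfrak C$.
\end{corollary}
\begin{proof}
Every member of $\mathfrak C$ is robustly solvable. If only finitely many essential loops were missed, then the essential loops would be recursively enumerable, contrary to Proposition \ref{word}.
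\end{proof}

\begin{remark}
By \cite{tarski}, the corollary applies to every coercivity criterion that can be written as a first-order sentence over the real field in terms of $\mathcal X$ and the graphs of the $P_i$. The criterion $(\mathcal C)$ is of this kind. Thus \cite[Theorem 3.2]{sv} cannot be made optimal by replacing $(\mathcal C)$ with another such condition.
\end{remark}

\end{document}
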